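# How Much Data Washes Out an Incoherent LLM Prior?

Claude

*Autonomous unpublished manuscript*

## Abstract

BC-LLM learns a concept bottleneck model by asking a language model to replace one of $K$ concepts at a time, and filtering the proposals with a Metropolis step. The LLM's conditional priors need not come from any joint prior, and the data are expected to correct this. We ask how much data that takes when the LLM applies Bayes' rule perfectly and its conditional log-priors are within $\delta$ of uniform on $N$ concepts. A coherent prior needs $O(\log N)$ observations. We show that an incoherent one needs order $\delta N^{K-1}$, in a well-specified logistic model with a constant risk gap, for a broad class of accept/reject rules. Independent mean-zero errors do not cancel either, and need order $\delta^2N^{K-1}$. Below these thresholds, the stationary probability of the true concepts is exponentially *small* in the sample size. Gibbs sampling attains both rates. With infinitely many concepts, independent errors of any positive size can make BC-LLM almost surely inconsistent, although the posterior is consistent.

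## 1 Introduction

Large language models (LLMs) offer a way to do Bayesian variable selection without listing the variables in advance. In BC-LLM, Feng et al. [1] never write down a prior over concept sets. They show an LLM $K-1$ concepts and part of the data, ask for a $K$th concept, and accept or reject it on the held-out data. If the LLM's answers are the conditionals of one Bayesian model, this chain samples the posterior.

Answers to different prompts need not fit together so well. Feng et al. therefore also give a consistency theorem that does not assume coherence. It assumes instead that the vocabulary is finite and that the best completion of *every* partial concept set is a true concept (their sixth and seventh regularity conditions). The second assumption says that greedy search finds the truth in one pass. Bayesian inference needs neither assumption.

This work asks what happens without them when the incoherence is tiny. The natural guess is that little changes. Multiplying a joint prior by $e^{\pm\delta}$ moves the log posterior odds by at most $2\delta$, whereas the evidence grows linearly in the sample size $n$. For conditional priors this guess is wrong:

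- **Incoherence raises the sample size from logarithmic to polynomial.** For $\log N\lesssim n\lesssim\delta N^{K-1}$, the posterior can give the truth probability $1-e^{-\Omega(n)}$ while BC-LLM gives it $e^{-\Omega(n)}$. This holds for every split fraction and for the multiple-try update.
- **Unbiased noise is almost as harmful as adversarial error.** When some concepts have two phrasings, i.i.d. errors produce a systematic drift. Failure then persists up to $n\asymp\delta^2N^{K-1}$.
- **With infinitely many concepts, no sample size suffices.** In one fixed model, BC-LLM is almost surely inconsistent under i.i.d. errors of every size $\delta\in(0,1]$.
- **Both rates are attained.** The Gibbs update, which never rejects, matches them in every model with a constant gap. Occasionally proposing all $K$ concepts together restores recovery with $O(\log N)$ observations.

## 2 Related work

Sampling from incompatible conditionals has been studied in dependency networks [2] and objective Bayesian inference [3]. For iterative imputation with compatible regular parametric models, Liu et al. [4] give conditions under which mismatched priors become irrelevant as $n\to\infty$. More recently, Sana et al. [5] measured substantial incompatibility in masked language models, and Choi et al. [6] built Gibbs samplers from LLM conditionals. These works do not determine the sample size at which incompatibility stops mattering.

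Perturbation bounds for Markov chains give sufficient conditions. Lin et al. [7] obtain bounds quadratic in the local errors when the target satisfies block factorization. O'Cinneide's entrywise bound [8] needs no mixing assumption, and Theorem 3.4(c) is essentially an application of it. In contrast, our lower bounds must hold when the perturbation ignores the data and the target is a logistic posterior from an i.i.d. sample. The failure also differs from posterior inconsistency [9] and from slow mixing in variable selection [10]. Here the posterior is correct and the chain is already stationary.

Finally, our construction borrows several ideas. The accumulation of small biases along a chain of states underlies finite-memory testing [11] and kinetic proofreading [12]. Rectification of noise by an asymmetric landscape is the principle of Brownian ratchets [13], and we measure the drift by the log-odds criterion for random walks in random environments [14]. We also use long induced paths, as in snake-in-the-box codes [15], and randomized equality tests from communication complexity [16].

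## 3 Analysis: BC-LLM with an incoherent prior

Let $V$ be a countable set of binary concepts $\phi_a(x)\in\{0,1\}$. Two concepts with the same function are *paraphrases*. A tuple $c\in V^K$, with $K\ge2$, defines the model
$$p_\theta(Y=1\mid x,c)=\sigma\Big(\theta_0+\sum_{k=1}^K\theta_k\phi_{c_k}(x)\Big),\qquad \theta\sim\mathcal N(0,\gamma^2I).$$
The $n$ observations are i.i.d. For $S\subseteq[n]$, let $m_S(c)$ be the marginal likelihood of the labels in $S$, and put $m=m_{[n]}$. Note that $0<m\le m_S\le1$.

Let $L(c)=\sup_\theta\mathbb E\log p_\theta(Y\mid X,c)$ and $\mathcal C^*=\arg\max L$. The model has *gap* $\Delta$ if $L(c)\le\max L-\Delta$ for all $c\notin\mathcal C^*$. It is *well specified* if some $p_\theta(\cdot\mid x,c)$ is the true conditional law of $Y$.

### 3.1 Review: The split-sample update

The *$k$-line* through $c$ is the set of tuples that agree with $c$ outside slot $k$. BC-LLM sweeps through $k=1,\dots,K$. At slot $k$, it draws a uniformly random $S$ of size $\lfloor\omega n\rfloor$ and obtains from the LLM a proposal $c'\sim Q_S$ on the current $k$-line. It accepts with probability
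$$\alpha_S(c,c')=\min\left\{1,\ \frac{m(c')/m_S(c')}{m(c)/m_S(c)}\right\}.$$
The endpoint $\omega=0$ proposes from the prior. The endpoint $\omega=1$ always accepts, and we call it the *Gibbs update*.

Write $P_k$ for the kernel of slot $k$, $\pi_k$ for the stationary law just after that update, and $\pi$ for the average of the $\pi_k$.

### 3.2 An LLM that is almost Bayesian

Fix a reference prior $p$ on $V$, taken uniform when $|V|=N<\infty$, and let $p(c)=\prod_kp(c_k)$. On each $k$-line, the LLM proposes from
$$Q_S(c)\propto q_k(c)\,m_S(c),\qquad q_k(c)=p(c)e^{h_k(c)},\qquad |h_k(c)|\le\delta\le1. \tag{1}$$
The *errors* $h$ are a fixed property of the LLM and do not depend on the data. When $h=0$, $\pi$ is the posterior.

This model is generous to the LLM, which processes the data exactly. With no data, one sweep produces a law within a factor $e^{\pm2K\delta}$ of $p$, so the joint prior implied by its answers is also harmless.

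Under (1), each update satisfies detailed balance on its own line:
$$q_k(c)m(c)P_k(c,c')=q_k(c')m(c')P_k(c',c). \tag{2}$$
For finite $V$, call any family of single-slot kernels *$B$-admissible*, where $B\ge1$, if it satisfies (2) and
$$P_k(c,c')\ge B^{-1}\big(m(c)m(c')/N\big)^B\quad\text{for all }c,c'\text{ on a common }k\text{-line}. \tag{3}$$
Condition (3) only stops a sampler from refusing to move between tuples that both fit well. The split-sample update is admissible for every $\omega\in[0,1]$, and so is the multiple-try update of [1] (Appendix A).

### 3.3 Lower bounds: More data can make the truth less likely

Throughout, $C$ and $\Delta$ are positive constants depending only on the quantities fixed at the start of each statement.

**Theorem 3.1 (Worst-case errors).** *Fix $K,\gamma,B$. For every $N\ge C$ there is a well-specified model with $N$ concepts and gap $\Delta$ with the following property. For every $\delta\in(0,1]$ there are errors $h$ such that, for every $B$-admissible sampler and every $n$ with*
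$$C\log N\le n\le\delta N^{K-1}/C,$$
*we have $\pi(\mathcal C^*)\le e^{-n/C}$ with probability at least $1-e^{-n/C}$.*

**Theorem 3.2 (Random errors).** *Fix $K,\gamma$, $\omega\in(0,1]$, and a law $\nu$ on $[-1,1]$ with positive variance. For every $N\ge C$ there is a well-specified model with $N$ concepts and gap $\Delta$ with the following property. If $\delta\in(0,1]$, the variables $h_k(c)/\delta$ are i.i.d. with law $\nu$, and*
$$C\log N\le n\le\delta^2N^{K-1}/C,$$
*then the split-sample update has $\pi(\mathcal C^*)\le e^{-n/C}$ with probability at least $1-e^{-n/C}$ over the data and the errors.*

**Theorem 3.3 (Infinitely many concepts).** *Fix $K,\gamma,\omega,\nu$ as in Theorem 3.2. There are a well-specified model with countably many concepts and positive gap, and a reference prior $p$, such that:*

1. *the posterior probability of $\mathcal C^*$ tends to $1$ in probability;*
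2. *for every $\delta\in(0,1]$, if the $h_k(c)/\delta$ are i.i.d. with law $\nu$, then almost surely the split-sample update has $\pi(\mathcal C^*)\to0$ exponentially fast.*

The three theorems share one construction. The tuples that predict well form a *trail* of length of order $N^{K-1}$, with the truth at one end. All other tuples predict much worse, so the likelihood forbids shortcuts. A bias of $\delta$ per step then compounds to $\delta N^{K-1}$ along the trail, which can outweigh the $O(n)$ evidence for the truth. Without data there is no trail, and the errors are forgotten after each sweep.

For random errors, the bias has to be created. The trail alternates between better tuples (*peaks*) and slightly worse ones (*passes*), and paraphrases provide two routes over each pass. After normalization, the forward rate is a sum of two exponentials that each contain three errors. The backward rate is a sum of two exponentials that each contain one. The exponents have equal means, but convexity favors the noisier sum. This gives a drift of order $\delta^2$ per step, always away from the truth.

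### 3.4 Putting the bounds together

**Theorem 3.4 (Upper bounds).** *Fix $K,\gamma,\Delta$. In any model with $N\ge2$ concepts and gap $\Delta$, well specified or not, the split-sample update has $\pi(\mathcal C^*)\ge1-e^{-n/C}$ with probability at least $1-e^{-n/C}$ in each of these cases:*

| | Split fraction | Errors | Sample size |
|---|---|---|---|
| (a) | $\omega=1$ | arbitrary | $n\ge C(\log N+\delta N^{K-1})$ |
| (b) | $\omega=1$ | independent, mean zero | $n\ge C(\log N+\delta^2N^{K-1})$ |
| (c) | any $\omega\in[0,1]$ | arbitrary | $n\ge C(\log N+\delta N^{K})$ |

When the polynomial terms dominate, (a) and (b) match Theorems 3.1 and 3.2 up to constants. In particular, no admissible accept/reject rule improves on the worst-case order achieved by always accepting.

The obstruction comes from changing one concept at a time. Define a *joint move* as follows: redraw all $K$ slots in turn from the LLM's conditional priors, then accept the resulting $c'$ with probability $\min\{1,m(c')/m(c)\}$.

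**Proposition 3.5.** *In the setting of Theorem 3.4, follow each sweep by a joint move with probability $\tau\in(0,1]$. Then the conclusion holds for every $\omega$ and arbitrary errors once $n\ge C\log(N/\tau)$.*

## 4 Discussion

Conditionals that are uniformly close to those of a good prior can still lead to the wrong concepts. The sample size needed to correct them grows with the number of different contexts the LLM can be shown. Joint moves remove this dependence at stationarity, although they do not give exact posterior samples or guarantee fast mixing.

*Limitations.* The results are theoretical and concern the stationary law, as does the theorem of [1]. They do not describe the short runs used in its experiments. The data distributions are constructed, and the constants deteriorate rapidly with $K$. Theorems 3.2 and 3.3 use exact paraphrases and cover the single-try update.

*Future work.* For the split-sample update with $\omega<1$, we only place the worst-case sample size between orders $\delta N^{K-1}$ and $\delta N^K$. The exact exponent for that update remains open.

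# Appendix

The constant $C$ may change from line to line. In finite models, the hypothesis $n\ge C\log N$ lets us absorb constants and fixed powers of $N$ into exponentials.

## A Admissibility of the BC-LLM updates

Fix $S$ and a $k$-line, and put $w(c)=Q_S(c)m(c)/m_S(c)$. Then $w\propto q_km$ on the line, and
$$u(c):=e^{-2}p(c_k)m(c)\le w(c)\le Q_S(c)\le1.$$

For the split-sample update, $w(c)Q_S(c')\alpha_S(c,c')=\min\{w(c)Q_S(c'),\,w(c')Q_S(c)\}$ is symmetric. This gives (2) for each $S$, and hence after averaging over $S$. Also $P_k(c,c')\ge u(c')$, which gives (3). Since $\inf_cm(c)>0$, the sweep kernel satisfies Doeblin's condition, so $\pi$ exists and is unique for infinite $V$ too.

The multiple-try update draws $M$ independent candidates from $Q_S$ and selects one, $c'$, with probability proportional to $w$. If the other candidates have total weight $W$, it accepts with probability
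$$\min\left\{1,\frac{Q_S(c)(w(c')+W)}{Q_S(c')(w(c)+W)}\right\}.$$
Given the other candidates, the $w$-weighted flow from $c$ to $c'$ is proportional to
$$w(c)w(c')\min\left\{\frac{Q_S(c')}{w(c')+W},\frac{Q_S(c)}{w(c)+W}\right\},$$
which is symmetric. The event that the first candidate is $c'$, is selected, and is accepted shows $P_k(c,c')\ge u(c)u(c')^3/M^2$. So this update is admissible, with $B$ depending on $M$.

## B The construction

### B.1 A long trail

Let $d=K-1$. Let $r$ be the largest even integer with $(d+2^{d+1})r\le N$, and put $J=r^d-1\ge N^{K-1}/C$. There are $K$ disjoint *types* of concept. The types $V_1,\dots,V_d$ are copies of $\mathbb Z_r$, and the *check* type is $V_K=\mathbb Z_r\times\mathbb Z_2^d$.

For $0\le j\le J$, let $a_1,\dots,a_d$ be the base-$r$ digits of $j$, least significant first, and put $a_{d+1}=0$. Define the modular Gray code $z_j=(a_i-a_{i+1})_{i\le d}$, which enumerates $\mathbb Z_r^d$. Then $z_{j+1}=z_j+e_{i_j}$, where $i_j$ is the first index with $a_i\ne r-1$. Let
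$$T(z)=\Big(\sum_iz^{(i)},\ z\bmod2\Big),\qquad w_j=T(z_j).$$
The *peaks* are $H_j=(z_j,w_j)$ for $j\le J$, and the *passes* are $D_j=(z_{j+1},w_j)$ for $j<J$. Let $\mathcal H$ be the set of peaks and $\Gamma$ the set of peaks and passes.

Call a subset of $\prod_kV_k$ *additive* if it equals $\{c:\sum_kf_k(c_k)=0\}$ for some integer-valued functions $f_k$.

**Lemma B.1.** *Two members of $\Gamma$ differ in exactly one slot if and only if they are consecutive in $H_0,D_0,H_1,D_1,\dots$. Both $\mathcal H$ and $\Gamma$ are unions of at most $K^{K+1}$ additive sets.*

*Proof.* Consecutive members differ in one slot by construction. Conversely, two members that differ only in slot $K$ share some $z_j$, so they are $D_{j-1}$ and $H_j$. Two members that differ only in a slot $i\le d$ share their check but have different coordinate sums. Hence one is a peak $H_t$ and the other a pass $D_j$, and $T(z_{j+1}-z_t)=T(e_{i_j})$. The parity component forces $i=i_j$. The sum component then forces $z_{j+1}-z_t=e_i$, so $t=j$.

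The peaks are defined by $w=T(z)$. The first component $w^{(1)}$ of $w_j$ is $a_1$. Therefore the passes with $i_j=i$ are exactly the pairs $(z,w)$ such that $w=T(z-e_i)$ and the first nonzero entry of $(w^{(1)}+1,z^{(1)},\dots,z^{(d-1)})$ is the $i$th.

Each of these $K$ sets is defined by $K$ additive congruences and some single-slot conditions. Using least nonnegative residues, each congruence splits into at most $K$ integer equations. The single-slot conditions say that a sum of indicators vanishes. Finally, on a finite set, a system of additive equations can be combined into one by weighting them with powers of a large integer. ∎

For the infinite model, let $V_1$ and $V_K$ be copies of $\{0,1,2,\dots\}$ and let the other types be copies of $\{0\}$. Put $z_j=(j,0,\dots,0)$ and $w_j=j$. The peaks and passes are the sets $z^{(1)}-w=0$ and $z^{(1)}-w=1$, so Lemma B.1 still holds. Take $p(a)\propto(1+a)^{-2}$.

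**Lemma B.2.** *Let $\beta=K^{-K^{K+2}}$. For $E\in\{\mathcal H,\Gamma\}$, there is a random set of concepts $R_E$ that never contains all $K$ entries of a member of $E$, but contains all entries of any other given tuple in $\prod_kV_k$ with probability at least $\beta$.*

*Proof.* First consider one additive set. Draw $\psi,u_1,\dots,u_{K-1}$ independently and uniformly from $\mathbb R/\mathbb Z$, and put $u_K=\frac12-\sum_{k<K}u_k$. Include $a\in V_k$ if $\psi f_k(a)-u_k$ is at distance less than $1/(2K)$ from $0$.

If $\sum_kf_k(c_k)=0$, these $K$ quantities sum to $\frac12$, so some entry of $c$ is excluded. Otherwise they are independent and uniform, and all entries are included with probability $K^{-K}$. For a union of additive sets, intersect independent copies. ∎

### B.2 The data distribution

For Theorems 3.2 and 3.3, give each check concept two names with equal prior mass. These are the paraphrases. In finite models, pad the vocabulary to size $N$ with concepts that are always present.

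The *trail* consists of the members of $\Gamma$ in every slot order and with either name. It has one copy for each of the $K!$ orders. A line meets at most one copy, because $K-1$ types determine the last.

For $x\in(0,1)$, put $M_x=2+2\log(2/x)$ and $t(x)=\frac x2e^{-KM_x-1}$. Define, in order,
$$b=\frac\beta{16},\quad\zeta=\frac b{100B},\quad\kappa=\min\Big\{\zeta,\frac{t(\zeta)}3\Big\},\quad g=\frac{\kappa\beta}4,\quad\xi=\frac{g\bar\omega}{10},\quad\epsilon_0=\min\Big\{\kappa,\frac{t(\xi)}2\Big\}.$$
For Theorem 3.1 take $\bar\omega=1$. For Theorems 3.2 and 3.3 take $B=1$, with $\bar\omega=\min\{\omega,1-\omega\}$ if $\omega<1$ and $\bar\omega=1$ if $\omega=1$. Note that $\xi\le g\le\zeta\le b$.

Identify $X$ with the set of concepts present, and draw it from this mixture:

| Probability | $X$ |
|---|---|
| $1/4$ | $V\setminus V_k$, with $k$ uniform |
| $1/4$ | $R_\Gamma$ |
| $\kappa$ | $R_{\mathcal H}$ |
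| $\epsilon_0$ | an independent fair coin for each element of each $V_k$ |
| the rest (at least $1/4$) | $V$ |

Let $c^*=H_0$ and choose $M^*$ with $\sigma(-M^*/2)=\epsilon_0$. The labels follow the well-specified model
$$\mathbb P(Y=1\mid X)=\sigma\Big(M^*\Big(\sum_k\phi_{c_k^*}(X)-K+\tfrac12\Big)\Big).$$
Write $\bar m_S(c)\ge m_S(c)$ for the supremum over $\theta$ of the likelihood on $S$.

**Lemma B.3.** *The set $\mathcal C^*$ consists of the orderings and namings of $H_0$, and the gap is at least $\Delta=\epsilon_02^{-K-2}$. For any fixed $S$ of size $s$:*

1. *off the trail, $\mathbb E\,\bar m_S(c)\le2e^{-bs}$;*
2. *at a pass, $\mathbb E\,\bar m_S(c)\le2e^{-gs}$ and $\mathbb E[1/m_S(c)]\le Ce^{\zeta s}$;*
3. *at a peak, $\mathbb E[1/m_S(c)]\le Ce^{\xi s}$.*

*Proof.* *Step 1: The gap.* Suppose $c$ contains no name of $c_k^*$. With probability $\epsilon_02^{1-K}$, $X$ comes from the coin component and contains the other true concepts. The coin of $c_k^*$ then sets $\mathbb P(Y=1\mid X)$ to $\epsilon_0$ or $1-\epsilon_0$ without changing the prediction of $c$. By Pinsker's inequality, the conditional excess log loss is at least $2(\frac12-\epsilon_0)^2\ge\frac18$. Elsewhere it is nonnegative.

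*Step 2: Upper bounds on the likelihood.* Let $I_c$ indicate that all entries of $c$ are present. Let $n_y$ count the observations in $S$ with $I_c=1$ and $Y=y$. Predictions are constant on $\{I_c=1\}$, so $\bar m_S(c)\le2^{-n_0}+2^{-n_1}$. Hence $\mathbb E\,\bar m_S(c)\le2e^{-xs}$ whenever $\mathbb P(I_c=1,Y=y)\ge2x$ for both $y$.

The component $X=V$ gives $\mathbb P(I_c=1,Y=1)\ge1/8$ for every $c$. In the first three components, $I_{c^*}=0$, so $Y=0$ with probability at least $1/2$. Thus $\mathbb P(I_c=1,Y=0)$ is at least:

- $1/(8K)\ge2b$, if $c$ misses a type;
- $\beta/8=2b$, if $c$ has all types but is off the trail;
- $\kappa\beta/2=2g$, if $c$ is a pass.

*Step 3: Negative moments.* Suppose $\mathbb P(Y\ne I_c)\le t(x)$. Take the ball of radius $(K+1)^{-1/2}$ around the parameter with slopes $M_x$ and intercept $-M_x(K-\frac12)$. Logits change by at most $1$ from the center of this ball. Throughout the ball, therefore,
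$$1/p_\theta(Y\mid X,c)\le1+e^{1-M_x/2}+e^{KM_x+1}\mathbf 1\{Y\ne I_c\}.$$
The right side has mean at most $1+x$. Restricting the integral defining $m_S$ to the ball gives $\mathbb E[1/m_S(c)]\le Ce^{xs}$.

At a peak, $I_c=I_{c^*}$ outside the coin component, so $\mathbb P(Y\ne I_c)\le2\epsilon_0\le t(\xi)$. At a pass, the component $R_{\mathcal H}$ also contributes, and $\mathbb P(Y\ne I_c)\le2\epsilon_0+\kappa\le t(\zeta)$. ∎

For $c$ on the trail, let $O_k(c)=\sum p(c_k')m(c')$, where the sum is over off-trail $c'$ on its $k$-line. By (2) and Lemma B.3,
$$P_k(c,\text{off the trail})\le\frac{e^2O_k(c)}{p(c_k)m(c)},\qquad\mathbb E\,O_k(c)\le2e^{-bn}. \tag{4}$$

## C Proof of Theorem 3.1

Set $h_k(c)=\delta$ if $c$ is a peak whose check concept is in slot $k$, and $h_k(c)=0$ otherwise.

*Step 1: The trail rarely leaks.* By Markov's inequality, with probability at least $1-CN^Ke^{-\zeta n}$, every trail tuple has $m(c)\ge e^{-2\zeta n}$ and $O_k(c)\le e^{-3bn/4}$ for all $k$. Work on this event. By (4), each update leaves the trail with probability at most $\lambda=e^{-bn/2}$.

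*Step 2: The chain without leaks.* Fix one copy of $\Gamma$. Let $\hat P$ be the chain on $G=\Gamma\times\mathbb Z_K$ that moves from $(c,k)$ to $(c',k+1)$ according to $P_{k+1}$, rejecting moves out of $\Gamma$. Define
$$\mu(H_j)=e^{\delta j}m(H_j),\qquad\mu(D_j)=e^{\delta j}m(D_j).$$
By Lemma B.1, $\mu\propto q_km$ on the intersection of $\Gamma$ with any $k$-line. So by (2), $\mu(c,k)=\mu(c)$ is invariant for $\hat P$. The flow $F(x,x')=\mu(x)\hat P(x,x')$ is therefore balanced across every cut.

*Step 3: Comparison.* Put $\Pi(c,k)=\pi_k(c)$ and $f=\Pi/\mu$ on $G$. Stationarity and Step 1 give $(\Pi\hat P)(U)-\Pi(U)\le K\lambda$ for every $U\subseteq G$. Take $U=\{f\le t\}$ and subtract $t$ times the net flow of $F$ into $U$, which is zero. This yields
$$\sum_{x\notin U,\,x'\in U}(f(x)-t)F(x,x')+\sum_{x\in U,\,x'\notin U}(t-f(x))F(x,x')\le K\lambda.$$
All terms are nonnegative. Choosing $t=f(x')$ shows that, whenever $F(x,x')>0$,
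$$f(x)\le f(x')+K\lambda/F(x,x').$$

*Step 4: Summing along the trail.* From any $(H_0,k)$, there is a path of at most $2KJ$ steps to $H_J$ that holds until the required slot comes up. By (3), each step has $F\ge B^{-1}N^{-B}e^{-(4B+2)\zeta n}$. Since $\mu(H_0)\le1$,
$$\pi_k(H_0)\le f(H_0,k)\le e^{2\zeta n-\delta J}+2K^2JBN^Be^{(4B+2)\zeta n-bn/2}.$$
Here $\delta J\ge n$ and $(4B+2)\zeta\le0.06\,b$, so both terms are exponentially small. Summing over the $K!$ copies completes the proof. ∎

## D Proofs of Theorems 3.2 and 3.3

Recall that now $b=100\zeta$. Let $s_\nu^2$ be the variance of $\nu$, and put
$$v=s_\nu^2\delta^2/204,\qquad J_1=\lceil n/v\rceil.$$
In the finite model let $J_0=J$, so that $J_1\le J_0$ by hypothesis. In the infinite model let $J_0=\lceil e^{10\zeta n}\rceil$, and take $n$ large depending on $\delta$, so that $J_1<J_0/2$. Call $j$ the *index* of $H_j$ and $D_j$. In both models we may assume:

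- $J_1\le e^{\xi n}$, and $p(c)\ge e^{-\xi n}$ for trail tuples of index at most $J_1$;
- $J_0\le2e^{10\zeta n}$, and $p(c_k)\ge e^{-21\zeta n}$ for trail tuples of index at most $J_0$.

*Step 1: The trail rarely leaks.* By Markov's inequality and a union bound, the following hold with probability at least $1-Ce^{-\zeta n}$. Up to index $J_0$, $m(c)\ge e^{-20\zeta n}$ and $O_k(c)\le e^{-80\zeta n}$. Up to index $J_1$, $m(c)\ge e^{-3\zeta n}$, and hence
$$p(c)m(c)\ge e^{-4\zeta n}. \tag{5}$$
By (4), an update from index at most $J_0$ leaves the trail with probability at most $\lambda=e^{-10\zeta n}$.

*Step 2: Updates find the peak.* Consider a $k$-line containing a peak of index at most $J_1$. Let $H$ be the set of its one or two namings on that line. Let $c'\in H$, and let $c$ be any trail tuple on the line. Paraphrases have equal likelihoods, so
$$Q_S(c')=Q_S(H)\,q_k(c')/q_k(H). \tag{6}$$

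Put $\Sigma_S=\sum p(c_k'')m_S(c'')$, summed over $c''\notin H$ on the line. These tuples are passes or lie off the trail, so $\mathbb E\,\Sigma_S\le2e^{-g|S|}\le Ce^{-10\xi n}$. Using $\min\{1,x\}\le\sqrt x$,
$$1-Q_S(H)\le\left(\frac{e^2\,\Sigma_S}{p(c_k')m(c')}\right)^{1/2}.$$
If $c\in H$ or $\omega=1$, then $\alpha_S(c,c')=1$. Otherwise $c$ is a pass, and $\alpha_S(c,c')<1$ implies $\bar m_{S^c}(c)\ge m(c)/m_S(c)>m(c')$. Hence
$$1-\alpha_S(c,c')\le\big(\bar m_{S^c}(c)/m(c')\big)^{1/2}.$$
By Cauchy–Schwarz and Lemma B.3, both bounds have mean at most $Ce^{-4\xi n}$.

Let $\varepsilon=e^{-2\xi n}\ge\lambda$. Average over $S$, apply Markov's inequality, and take a union bound over the $O(J_1)$ cases. With probability at least $1-Ce^{-\xi n}$, in all these cases,
$$P_k(c,c')\ge(1-\varepsilon)\,q_k(c')/q_k(H). \tag{7}$$

*Step 3: Flow over one pass.* Fix one copy of the trail, and renumber the slots cyclically so that its check slot is $K$. Write $H_j^l$ and $D_j^l$ for the tuples using the $l$th name of $w_j$, for $l=1,2$. Write $H_j$ and $D_j$ for the pairs. On a pair, $p$ and $m$ denote the common value, while $q_K$ and probabilities are summed.

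Let $\rho=\pi_{K-1}$, and let $i<K$ be the slot in which $H_j^l$ and $D_j^l$ differ. Define
$$y_j=\frac{\rho(H_j)}{m(H_j)q_K(H_j)},\qquad A_j=\sum_{l=1}^2e^{h_K(H_j^l)+h_i(D_j^l)-h_i(H_j^l)},\qquad A_j'=\sum_{l=1}^2e^{h_K(D_j^l)}.$$

Let $j<J_1$. Starting in $H_j$ just before a slot-$K$ update, the chain can move to $H_j^l$, hold until slot $i$, move to $D_j^l$, hold until slot $K$, and enter $H_{j+1}$. The holds have probability at least $1-\lambda$, by Lemma B.1 and Step 1. We bound the first and last moves by (7), and the middle move by (7) and (2). So the stationary flow per sweep from $D_j$ to $H_{j+1}$ is at least
$$(1-\varepsilon)^{K+1}\rho(H_j)\sum_l\frac{q_K(H_j^l)}{q_K(H_j)}\cdot\frac{q_i(D_j^l)m(D_j)}{q_i(H_j^l)m(H_j)}=(1-\varepsilon)^{K+1}y_j\,p(D_j)m(D_j)A_j.$$
By (6), $P_K(D_j^l,c')\le q_K(c')/q_K(H_{j+1})$ for $c'\in H_{j+1}$. By (2), the flow from $H_{j+1}$ back to $D_j$ is therefore at most $y_{j+1}\,p(D_j)m(D_j)A_j'$.

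In the finite model let $J'=J$. In the infinite model, use the pigeonhole principle to choose $J'\in(J_0/2,J_0]$ with $\sum_k\pi_k(H_{J'})\le2K\lambda$. Consider the trail segment from $H_{j+1}$ to $H_{J'}$. Its inflow equals its outflow. Apart from the flow to $D_j$, the outflow is at most $K\lambda$ through leaks and $2K\lambda$ through the far end. Dividing by $p(D_j)m(D_j)A_j$ and using (5) gives
$$(1-\varepsilon)^{K+1}y_j\le y_{j+1}A_j'/A_j+Ce^{-6\zeta n}.$$

Let $Z_j=\log(A_j/A_j')$ and $U_j=Z_0+\dots+Z_{j-1}$. We have $(1-\varepsilon)^{(K+1)J_1}\ge\frac12$, and $y_{J_1}\le Ce^{4\zeta n}$ by (5). Iterating,
$$y_0\le Ce^{4\zeta n-U_{J_1}}+Ce^{-6\zeta n}\sum_{j<J_1}e^{-U_j}. \tag{8}$$

*Step 4: Noise becomes drift.* The $Z_j$ use disjoint sets of errors, so they are i.i.d., and $|Z_j|\le4\delta$. Apply the identity
$$\log(e^x+e^{x'})=\log2+\tfrac{x+x'}2+\log\cosh\tfrac{x-x'}2$$
to $A_j$ and $A_j'$. The linear terms have equal means, so
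$$\mathbb EZ_j=\mathbb E\log\cosh(W+W')-\mathbb E\log\cosh W.$$
Here $W$ is half the difference of two errors, and $W'$ is half an alternating sum of four further errors. Thus $W'$ is independent of $W$, with mean zero and variance $s_\nu^2\delta^2$. Both $W$ and $W+W'$ lie in $[-3,3]$, where $(\log\cosh)''\ge1/102$. Taylor's theorem gives $\mathbb EZ_j\ge v$.

Put $t=v/(16\delta^2)$, which does not depend on $\delta$. By Hoeffding's lemma,
$$\mathbb Ee^{-tZ_j}\le e^{-tv+8t^2\delta^2}=e^{-tv/2}.$$
Hence $\mathbb P(U_{J_1}<n/10)\le e^{-2tn/5}$. Also $e^{-tU_j}$ is a nonnegative supermartingale, so $\mathbb P(\min_jU_j<-\zeta n)\le e^{-t\zeta n}$.

*Step 5: Conclusion.* Outside the exceptional events, (8) gives $y_0\le Ce^{-4\zeta n}$, and so $\rho(H_0)\le2e\,y_0\le Ce^{-4\zeta n}$. By (7), every update from $H_0$ stays in $H_0$ with probability at least $1-\varepsilon$. Therefore $\pi_k(H_0)\le(1-\varepsilon)^{-K}\rho(H_0)$ for all $k$. A union bound and a sum over the $K!$ copies prove Theorem 3.2. In the infinite model the exceptional probabilities are summable in $n$, so the Borel–Cantelli lemma proves part 2 of Theorem 3.3.

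*Step 6: The posterior is consistent.* Let $\ell^*$ be the true likelihood of the labels. Integrating over a ball of radius $1/n$ around the true parameter gives $m(c^*)\ge\ell^*n^{-K-1}/C$. Also $\mathbb E[m(c)/\ell^*]=1$ for every $c$. Tuples containing a concept $a>n^{K+2}$ have prior mass $O(n^{-K-2})$, so their expected contribution to the posterior odds against $c^*$ is $O(1/n)$. Polynomially many tuples remain. By Lemma E.1 below and the gap, those outside $\mathcal C^*$ contribute an exponentially small amount with probability tending to one. ∎

## E Proofs of Theorem 3.4 and Proposition 3.5

By Lemma E.1 below and a union bound, when $n\ge C\log N$, with probability at least $1-e^{-n/C}$,
$$m(c)\le e^{-\Delta n/2}m(c^*)\quad\text{for all }c\notin\mathcal C^*\text{ and }c^*\in\mathcal C^*. \tag{9}$$
Condition on data satisfying (9).

We use the Markov chain tree theorem [17]. For a finite irreducible chain, it says that the stationary mass of a state is proportional to the total weight of the spanning trees directed toward that state. The weight of a tree is the product of the transition probabilities on its edges.

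*Proof of Theorem 3.4.* *Step 1: A chain on lines.* When $\omega=1$, the successive lines form a Markov chain on $R=KN^{K-1}$ states. From a $k$-line $u$, it picks $c\in u$ with probability $e^{h_u(c)}m(c)/Z_u$, where $h_u=h_k$ and $Z_u$ normalizes. It then moves to the $(k+1)$-line through $c$.

A tree directed toward $u$ selects one tuple $c_{u'}$ on every other line $u'$. Multiply its weight by the probability of picking $c_u=c$ at the root. Every normalizer now appears exactly once, so
$$\pi_k(c)\propto\sum_{\mathcal T}\prod_{u'}e^{h_{u'}(c_{u'})}m(c_{u'}).$$
At $h=0$ this is proportional to $m(c)$. Consequently
$$\pi_k(c)\propto m(c)\Phi(c),\qquad\Phi(c)=\mathbb E_{\mathcal T}\exp\Big(\sum_{u'}h_{u'}(c_{u'})\Big), \tag{10}$$
where the law of the random tree $\mathcal T$ depends on $c$, $k$ and the data, but not on $h$.

*Step 2: Case (a).* We have $|\log\Phi|\le\delta R$. By (9) and (10), the odds against $\mathcal C^*$ are at most $N^Ke^{2\delta R-\Delta n/2}$.

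*Step 3: Case (b).* Hoeffding's lemma, applied to each tree, gives $\mathbb E_h\Phi(c)\le e^{\delta^2R/2}$. By Jensen's inequality,
$$1/\Phi(c^*)\le\exp\Big(-\sum_{u'}\mathbb E_{\mathcal T}h_{u'}(c_{u'})\Big).$$
The $R$ summands are independent, have mean zero, and are bounded by $\delta$. So $\mathbb E_h[1/\Phi(c^*)]\le e^{\delta^2R/2}$ as well. Apply Markov's inequality to $\sum_c\Phi(c)$ and to $1/\Phi(c^*)$. With probability at least $1-2Ke^{-\Delta n/8}$, the odds against $\mathcal C^*$ under every $\pi_k$ are at most $N^Ke^{\delta^2R-\Delta n/4}$.

*Step 4: Case (c).* The errors change $Q_S$ by a factor within $e^{\pm2\delta}$ and do not change $\alpha_S$. Every entry of $P_k$, including the diagonal, is a nonnegative linear combination of proposal probabilities. So every entry of a sweep kernel changes by a factor within $e^{\pm2K\delta}$. Its spanning trees have fewer than $N^K$ edges. Hence the odds against $\mathcal C^*$ are at most $N^Ke^{4K\delta N^K-\Delta n/2}$. ∎

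*Proof of Proposition 3.5.* By (2) and (9), each of the $K+1$ steps in a cycle leaves $\mathcal C^*$ with probability at most $\eta=e^2Ne^{-\Delta n/2}$. From outside $\mathcal C^*$, the joint step enters it with probability at least $\tau(e^2N)^{-K}$. Balancing the flows, the stationary mass outside $\mathcal C^*$ just before that step is at most $(K+1)\eta(e^2N)^K/\tau$. At other points of the cycle it is larger by at most $(K+1)\eta$. ∎

**Lemma E.1.** *For $\eta>0$ there is $C=C(K,\gamma,\eta)$ such that, for every data distribution and every tuple $c$,*
$$\mathbb P\big(|\log m(c)-nL(c)|>\eta n\big)\le Ce^{-n/C}.$$

*Proof.* For a law $\mu$ of the concept values and label on $\{0,1\}^{K+1}$, let $\Lambda(\mu)=\sup_\theta\mathbb E_\mu\log p_\theta\in[-\log2,0]$. As a supremum of linear functions, $\Lambda$ is lower semicontinuous. Any $\mu'$ sufficiently near $\mu$ satisfies $\mu'\ge(1-x)\mu$ for a given $x\in(0,1)$, and then $\Lambda(\mu')\le(1-x)\Lambda(\mu)$. So $\Lambda$ is also upper semicontinuous, and hence uniformly continuous on the simplex.

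By Dini's theorem, restricting $\theta$ to one sufficiently large ball changes $\Lambda$ by at most $\eta/4$, uniformly in $\mu$. The log-likelihood of one observation is $\sqrt{K+1}$-Lipschitz in $\theta$. Integrating over a small ball around the restricted maximizer therefore gives, for the empirical law $\hat\mu$,
$$n\Lambda(\hat\mu)-\eta n/2-C\le\log m(c)\le n\Lambda(\hat\mu).$$
Hoeffding's inequality for the $2^{K+1}$ cell frequencies and the uniform continuity of $\Lambda$ finish the proof. ∎
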